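\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{Distributed Line Search for Network Optimization:\\
A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Newton directions for network flow problems can be computed
locally, but stepsizes need a separate mechanism. Zargham, Ribeiro and
Jadbabaie proposed a local Armijo rule, and their main theorem says that it
accepts the unit step once the dual gradient is below an explicit threshold.
That theorem is false as stated: on a triangle with quadratic costs, the
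search can fail to terminate arbitrarily close to the optimum. We replace the
exit test by a one-hop test of edge curvature. For the corrected search we
prove the theorem in a few lines, with the original assumptions, parameter
range and threshold. We also show that the corrected search gives a
sufficient decrease of the dual objective.
\end{abstract}

\section{Introduction}

Dual methods suit network optimization because a node can compute its
component of the dual gradient from the flows on its own edges. The
Accelerated Dual Descent method ADD-$N$ \cite{add} extends this locality to
an approximate Newton direction. A line search is harder to distribute, since
Armijo's rule \cite{armijo} involves a sum over the entire network.

One response is to compute such sums, approximately by consensus \cite{add}
or over a spanning tree \cite{bertsekas}. Zargham, Ribeiro and Jadbabaie
\cite{zrj} proposed instead that each node backtrack on its own share of the
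objective, and that the network adopt the smallest resulting stepsize. They
state two guarantees: a unit step near the optimum, which is their main
theorem, and a strict decrease elsewhere.

Local backtracking has since been developed for first-order decentralized
methods \cite{atenas,chen,xu}. We borrow from this literature the idea of
testing a linearization error rather than a function value; see in particular
\cite{atenas}. Those works do not concern unit Newton steps, and we know of no
earlier correction or shorter proof of the results in \cite{zrj}.

Our aim was to simplify the proof of \cite[Theorem~1]{zrj}. This cannot be
done for the theorem as printed, because it is false, and no other additive
splitting of the objective makes it true (Section~\ref{sec:ex}). We prove it
for a corrected algorithm. We keep the problem and the direction
(Section~\ref{sec:net}) and change only the test performed at each node
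(Section~\ref{sec:ls}). We then obtain both guarantees. (i)~The unit step is
selected under exactly the hypotheses of \cite[Theorem~1]{zrj}
(Section~\ref{sec:unit}). (ii)~Every step gives a sufficient decrease
(Section~\ref{sec:dec}), although with a smaller constant than
\cite[Theorem~2]{zrj}, whose constant is unattainable. Unlike the original
test, ours uses two conditioning bounds $m$ and $M$. A variant avoids them at
the price of a different threshold. No result of \cite{zrj} or \cite{add} is
assumed.

\section{Network Optimization}\label{sec:net}

Take a connected directed graph on $n$ nodes with incidence matrix $A$, and a
supply vector $b$ with $\one\T b=0$. (The condition $\one\T b=1$ in \cite{zrj}
is a misprint, since $\one\T A=0$.) Each edge $e$ has a strictly convex $C^2$
cost $\phi_e$. The problem is to minimize $\sum_e\phi_e(x^e)$ subject to
$Ax=b$. We write $j\sim i$ for adjacent nodes, and $\sum_{\{i,j\}}$ for a sum
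over unordered adjacent pairs.

\subsection{Dual Formulation}

Let $\phi_e^*(t)=\sup_x(tx-\phi_e(x))$, where, as in \cite{zrj}, the supremum
is assumed to be attained. Collect the edges between $i$ and $j$ in the convex
function
\[
\psi_{ij}(t)=\sum_{e=(i,j)}\phi_e^*(t)+\sum_{e=(j,i)}\phi_e^*(-t).
\]
Then $\psi_{ji}(t)=\psi_{ij}(-t)$, and the dual problem is to minimize
\begin{equation}\label{q}
q(\lambda)=\sum_{\{i,j\}}\psi_{ij}(\lambda^i-\lambda^j)-\lambda\T b .
\end{equation}
The gradient $g=\nabla q(\lambda)$ is orthogonal to $\one$. The Hessian
$H(\lambda)$, whose existence is part of Assumption~\ref{a1} below, is the
graph Laplacian with weights $\psi_{ij}''(\lambda^i-\lambda^j)\ge0$. In
particular,
\begin{equation}\label{diag}
H_{ii}(\lambda)=\sum_{j\sim i}\psi_{ij}''(\lambda^i-\lambda^j).
\end{equation}

\subsection{Accelerated Dual Descent}

Write $H=H(\lambda)=D-B$, where $D$ is the diagonal of $H$. Put
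$S=D^{-1/2}BD^{-1/2}$ and $p(s)=1+s+\dots+s^N$, with $N\ge1$. The ADD-$N$
direction is
\begin{equation}\label{dir}
d=-\bar Hg,\qquad \bar H=D^{-1/2}p(S)D^{-1/2},
\end{equation}
and the next iterate is $\lambda+\alpha d$. As in \cite{zrj}, $\bar\rho<1$
bounds the second largest eigenvalue modulus of $BD^{-1}$. This matrix is
similar to $S$, so the spectrum of $S$ lies in
$[-\bar\rho,\bar\rho]\cup\{1\}$.

\section{Distributed Backtracking Line Search}\label{sec:ls}

Fix $\beta\in(0,1)$ and $\sigma\in(0,(1-\bar\rho^{N+1})/2)$, and set
\[
\gamma=1-\bar\rho^{N+1}-2\sigma\in(0,1).
\]
Armijo's rule asks that
\begin{equation}\label{armijo}
q(\lambda+\alpha d)\le q(\lambda)+\sigma\alpha\,g\T d .
\end{equation}
In \cite{zrj}, node $i$ tries $\alpha=1,\beta,\beta^2,\dots$ until
\begin{equation}\label{old}
q_i(\lambda+\alpha d)\le q_i(\lambda)
 +\sigma\alpha\sum_{j\in\mathcal N_i}g^jd^j .
\end{equation}
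Here $\mathcal N_i$ consists of the nodes within $N$ hops of $i$, and
\begin{equation}\label{qi}
q_i(\lambda)=\sum_{e=(j,i)}\phi_e(x^e(\lambda))-\lambda^ig^i(\lambda),
\end{equation}
with $x^e(\lambda)$ the maximizer in $\phi_e^*(\lambda^j-\lambda^i)$. These
functions sum to $-q$ rather than $q$, but the sign is not the real
difficulty. Their gradients need not vanish at the optimum, and a descent
direction for $q$ need not be one for each share of $q$.

We therefore remove the first-order term before testing. For $j\sim i$ let
\[
t_{ij}=\lambda^i-\lambda^j,\quad \delta_{ij}=d^i-d^j,\quad
w_{ij}=\psi_{ij}''(t_{ij}),
\]
and define the average curvature along the step by
\begin{equation}\label{c}
c_{ij}(\alpha)=2\int_0^1(1-s)\,
 \psi_{ij}''(t_{ij}+s\alpha\delta_{ij})\,ds .
\end{equation}
Both $w_{ij}$ and $c_{ij}$ are symmetric in $i,j$. No integration is needed
in practice: $c_{ij}=w_{ij}$ if $\delta_{ij}=0$, and Taylor's formula gives
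\begin{multline}\label{taylor}
\tfrac12\alpha^2\delta_{ij}^2\,c_{ij}(\alpha)
=\psi_{ij}(t_{ij}+\alpha\delta_{ij})\\
-\psi_{ij}(t_{ij})-\alpha\delta_{ij}\psi_{ij}'(t_{ij}).
\end{multline}
With $[x]_+=\max(x,0)$ and the constants $m,M$ of Section~\ref{sec:an}, the
corrected test at node $i$ is
\begin{equation}\label{new}
\sum_{j\sim i}\big[\alpha c_{ij}(\alpha)-w_{ij}\big]_+
 \le\frac{\gamma m}{M^2}.
\end{equation}

\begin{algorithm}\label{alg}
Each node $i$ starts from $\alpha_i=1$ and replaces $\alpha_i$ by
$\beta\alpha_i$ until \eqref{new} holds at $\alpha_i$. The network uses
$\alpha=\min_i\alpha_i$.
\end{algorithm}

A node needs its incident cost functions and the values $\lambda^j,d^j$ of its
immediate neighbors. Backtracking takes no further communication. As in
\cite{zrj}, the minimum is found in a number of rounds at most the diameter of
the graph.

\section{Analysis}\label{sec:an}

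The two standing assumptions are those of \cite{zrj}. They are imposed at
every point of $\R^n$.

\begin{assumption}\label{a1}
The Hessian satisfies $\|H(\mu)-H(\nu)\|\le L\|\mu-\nu\|$ with $L>0$, and its
inverse on $\one^\perp$ has norm at most $M$.
\end{assumption}

\begin{assumption}\label{a2}
There is $m>0$ such that $m\|y\|^2\le y\T\bar Hy\le M\|y\|^2$ for all
$y\perp\one$.
\end{assumption}

In \cite{zrj} the latter is written as $m\le\|\bar H\|\le M$ on $\one^\perp$,
and its lower bound is used in the quadratic-form sense above.
Theorem~\ref{t1} needs only the upper bound.

Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Set
$K=\Pi\bar H\Pi$, $v=\Pi d=-Kg$ and $\Delta=-g\T d=g\T Kg$. Then
$v^i-v^j=\delta_{ij}$, and Assumption~\ref{a2} gives
\begin{equation}\label{v}
\|v\|\le M\|g\|,\quad \|v\|^2\le M\Delta,\quad \Delta\ge m\|g\|^2 .
\end{equation}
The remaining fact about the direction comes from the telescoping identity
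used in \cite{add}.

\begin{lemma}\label{l1}
$\bar HH\bar H\preceq(1+\bar\rho^{N+1})\bar H$. In particular,
$d\T Hd\le(1+\bar\rho^{N+1})\Delta$.
\end{lemma}

\begin{proof}
We have $\bar HH\bar H=D^{-1/2}p(S)^2(I-S)D^{-1/2}$. Every eigenvalue $s$ of
$S$ satisfies $p(s)>0$ and $p(s)(1-s)=1-s^{N+1}\le1+\bar\rho^{N+1}$.
\end{proof}

\subsection{Unit Stepsize Phase}\label{sec:unit}

The following is the statement of \cite[Theorem~1]{zrj}, with \eqref{new} in
place of \eqref{old}.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $d$ be the ADD-$N$ direction,
and let $0<\sigma<(1-\bar\rho^{N+1})/2$. If
\begin{equation}\label{radius}
\|g\|\le\frac{3m}{LM^3}\big(1-\bar\rho^{N+1}-2\sigma\big),
\end{equation}
then Algorithm~\ref{alg} selects $\alpha=1$.
\end{theorem}

\begin{proof}
Fix a node $i$. For $j\sim i$ and $s\in[0,1]$ put
\[
\omega_j(s)=\sup_{t\in\R}
 \big(\psi_{ij}''(t+s\delta_{ij})-\psi_{ij}''(t)\big).
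\]
This is nonnegative, since
$0\le\psi_{ij}''(ks\delta_{ij})\le\psi_{ij}''(0)+k\omega_j(s)$ for every
integer $k\ge1$. The differences $\mu^i-\mu^j$, $j\sim i$, can be prescribed
independently, so \eqref{diag} and Assumption~\ref{a1} give
\[
\sum_{j\sim i}\omega_j(s)
=\sup_{\mu\in\R^n}\big(H_{ii}(\mu+sv)-H_{ii}(\mu)\big)\le sL\|v\| .
\]
Now $[\psi_{ij}''(t_{ij}+s\delta_{ij})-w_{ij}]_+\le\omega_j(s)$. Hence, by
\eqref{c}, \eqref{v} and \eqref{radius},
\begin{align*}
\sum_{j\sim i}[c_{ij}(1)-w_{ij}]_+
&\le2\int_0^1(1-s)\,sL\|v\|\,ds\\
&\le\frac{LM\|g\|}{3}\le\frac{\gamma m}{M^2}.\qedhere
\end{align*}
\end{proof}

The computation in \cite{zrj} also has a valid part. With Lemma~\ref{l1}, it
reduces to the standard estimate for Newton's method
\cite[Section~9.5.3]{boyd}.

\begin{proposition}\label{p1}
Let $f$ have an $L$-Lipschitz Hessian with $\nabla^2f(\lambda)\preceq H$. Put
$y=\nabla f(\lambda)$ and $z=-\bar Hy$, and suppose that $\|z\|\le M\|y\|$ and
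$-y\T z\ge m\|y\|^2$. If $\|y\|\le3m\gamma/(LM^3)$, then
$f(\lambda+z)\le f(\lambda)+\sigma y\T z$.
\end{proposition}

\begin{proof}
We have $L\|z\|^3\le3\gamma m\|y\|^2\le-3\gamma\,y\T z$. By Taylor's formula
and Lemma~\ref{l1},
\begin{align*}
f(\lambda+z)-f(\lambda)
&\le y\T z+\tfrac12z\T Hz+\tfrac L6\|z\|^3\\
&\le\big(1-\tfrac{1+\bar\rho^{N+1}}2-\tfrac\gamma2\big)y\T z
=\sigma y\T z.\qedhere
\end{align*}
\end{proof}

The proof in \cite{zrj} in effect takes $f=q_i$ and lets $y$ be the truncation
of $g$ to $\mathcal N_i$. It identifies $\nabla q_i$ with $y$, and the step $d$
with $z$ on $\mathcal N_i$. If these identifications and the accompanying
bounds were valid, Proposition~\ref{p1} would give the printed theorem. The
first identification already fails on a triangle.

\subsection{Strict Decrease Phase}\label{sec:dec}

Accepting unit steps is useful only if the test also rejects harmful ones.
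In this subsection we use the bound
\begin{equation}\label{upper}
H(\mu)\preceq I/m\quad\text{for all }\mu,
\end{equation}
as does the proof of \cite[Lemma~2]{zrj}. It can always be arranged by
decreasing $m$ by a factor less than $2$. Indeed, Lemma~\ref{l1} and
$H=\Pi H\Pi$ give $H\preceq(1+\bar\rho^{N+1})K^{-1}$ on $\one^\perp$.

\begin{lemma}\label{l2}
Suppose \eqref{upper} holds, and let $\hat\alpha=\gamma m^2/M^2$.
Algorithm~\ref{alg} terminates with $\alpha\ge\beta\hat\alpha$, and this
$\alpha$ satisfies \eqref{new} at every node.
\end{lemma}

\begin{proof}
By \eqref{diag}, \eqref{c} and \eqref{upper},
$\sum_{j\sim i}c_{ij}(\alpha)\le1/m$. So \eqref{new} holds whenever
$\alpha\le\hat\alpha$, and $\alpha_i\ge\beta\hat\alpha$. Moreover,
\[
\alpha c_{ij}(\alpha)
=2\int_0^\alpha(1-u/\alpha)\,\psi_{ij}''(t_{ij}+u\delta_{ij})\,du
\]
is nondecreasing in $\alpha$. A node that accepts $\alpha_i$ therefore accepts
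every smaller positive stepsize.
\end{proof}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2} and \eqref{upper}, the stepsize of
Algorithm~\ref{alg} satisfies Armijo's rule \eqref{armijo} with parameter
$\sigma/2$, and with parameter $\sigma$ if $M\ge2m$. In particular, if
$\|g\|\ge\eta$, then
\[
q(\lambda+\alpha d)-q(\lambda)\le-\tfrac12\beta\hat\alpha\sigma m\eta^2 .
\]
\end{theorem}

\begin{proof}
Summing \eqref{taylor} over adjacent pairs gives
\[
q(\lambda+\alpha d)-q(\lambda)=-\alpha\big(\Delta-\tfrac12Q\big),
\]
where $Q=\sum_{\{i,j\}}\alpha c_{ij}(\alpha)\delta_{ij}^2$. Put $r=m/M\le1$.
Using $\delta_{ij}^2\le2(v^i)^2+2(v^j)^2$, then both lemmas and \eqref{v}, we
obtain
\begin{align}
Q&\le d\T Hd+2\sum_i(v^i)^2\sum_{j\sim i}
 [\alpha c_{ij}(\alpha)-w_{ij}]_+\notag\\
&\le(1+\bar\rho^{N+1}+2\gamma r)\Delta\notag\\
&=\big(2-2\sigma+\gamma(2r-1)\big)\Delta.\label{Q}
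\end{align}
If $r\le1/2$, then $Q\le(2-2\sigma)\Delta$, which is \eqref{armijo}.

If $r>1/2$, then \eqref{Q} gives $Q\le(1-2\sigma+2r)\Delta$. Also, by
\eqref{c}, \eqref{upper} and $\alpha\le1$,
\[
Q\le\|v\|^2/m\le\Delta/r\le(3-2r)\Delta .
\]
Averaging these two bounds yields $Q\le(2-\sigma)\Delta$, which is
\eqref{armijo} with parameter $\sigma/2$.

The last claim follows from $\alpha\ge\beta\hat\alpha$ and
$\Delta\ge m\eta^2$.
\end{proof}

Weak duality bounds $q$ below, so for each $\eta>0$ only finitely many
iterates have $\|g\|\ge\eta$. Thus the gradients tend to zero, and by
Theorem~\ref{t1} all but finitely many steps are unit steps.

If $m$ and $M$ are unknown, replace the right side of \eqref{new} by
$\gamma D_{ii}/(2N+2)$. The search still terminates, because
$\alpha c_{ij}(\alpha)\to0$ as $\alpha\to0$. Since $0\prec p(S)\preceq(N+1)I$,
we have $d\T Dd\le(N+1)\Delta$. The first line of \eqref{Q}, with $d$ in place
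of $v$, then gives $Q\le(2-2\sigma)\Delta$, so \eqref{armijo} always holds.
The proof of Theorem~\ref{t1} shows that this variant selects $\alpha=1$
whenever
\[
\|g\|\le\frac{3\gamma\min_iD_{ii}}{2(N+1)LM}.
\]

\section{Numerical Results}\label{sec:ex}

Three exact computations show that the statements in \cite{zrj} had to be
changed. Take $n\ge3$ nodes with one edge between each pair, and costs
$\phi_e(x)=x^2/2$. Then $H=nI-\one\one\T$ is constant, $\bar\rho=1/(n-1)$, and
every $\mathcal N_i$ is the whole node set. The direction is
\[
d=-hg,\qquad h=\frac{1-(-\bar\rho)^{N+1}}{n}.
\]
Both assumptions and \eqref{upper} hold with any $L>0$, $m=\min(h,1/n)$ and
$M=\max(h,1/n)$. Algorithm~\ref{alg} always selects $\alpha=1$ here, since
$c_{ij}=w_{ij}$.

\emph{The original search need not terminate.} Let $n=3$, with edges $(1,2)$,
$(2,3)$, $(3,1)$. Let $N=1$, so that $h=1/4$, and take any admissible
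$\sigma\in(0,3/8)$. Put
\[
u=(1,-1,0)\T,\qquad b=3u,\qquad \lambda=(1+t)u,
\]
with $t>0$. Then $g=3tu$, so \eqref{radius} holds for small $t$. A step of
size $\alpha\in(0,1]$ replaces $t$ by the smaller positive number
$(1-3\alpha/4)t$. Along this line, \eqref{qi} reads
\[
q_1=\tfrac12-2t-\tfrac52t^2,\qquad q_3=\tfrac12(1+t)^2 .
\]
Every trial step increases $q_1$, whereas \eqref{old} demands a decrease. So
node~1 never leaves its loop. If the sign of \eqref{qi} is corrected, the same
happens at node~3, because every trial step increases $-q_3$. With either
sign, \cite[Theorem~1 and Lemma~2]{zrj} are false.

\emph{No other splitting helps.} Fix any $N\ge1$ and $\sigma\in(0,1/2)$.
Choose $n\ge1/\sigma$ so large that $\sigma$ is admissible, and let the $q_i$
be arbitrary functions with sum $q$ or $-q$. At any point with $g\ne0$,
\[
q(\lambda+d)-q(\lambda)=-(1-nh/2)\Delta .
\]
This has absolute value less than $\Delta$, since $0<nh<2$. If every node
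accepted $\alpha=1$, adding the inequalities \eqref{old} would show that
$\sum_iq_i$ decreases by at least $n\sigma\Delta\ge\Delta$. Thus some node
rejects the unit step at every nonoptimal point.

\emph{The original decrease is unattainable.} The decrease claimed in
\cite[Theorem~2]{zrj} is $2\beta\sigma(1-\sigma)m^3N\eta^2/M^2$. On the
triangle, $m=1/4$ and $M=3/8$ are valid for every $N\ge1$, while
$q(\lambda)-\min q=\|g\|^2/6$. For $\eta=\|g\|>0$ and large $N$, the claimed
decrease exceeds the whole optimality gap. No stepsize rule can achieve it.

\section{Conclusion}

The local Armijo rule of \cite{zrj} does not have the unit stepsize property
claimed for it. Testing excess curvature on incident edges restores that
property, with the original threshold and a short proof, and also guarantees
descent. We have not determined whether a local test can guarantee descent
and attain the same threshold without knowing $m$ and $M$.

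\end{document}
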